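\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\Box$\par\medbreak}

\title{A Telescoping Proof of an Information-Theoretic\\
Finite de Finetti Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berta, Gavalakis and Kontoyiannis bounded the relative entropy
between the law of $k$ coordinates of an exchangeable $n$-vector
and a suitable mixture of product distributions by a normalised sum
of mutual informations. A simpler proof of the same bound is given.
It keeps their mixing measures, but replaces their two expansions in
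conditional mutual information by one telescoping sum of block
entropies (relative entropies, on general spaces). The argument is
valid on any measurable space, whereas the original assumes a
standard Borel space. It also yields an analogous bound for vectors
that are only stationary and conditionally identically distributed.
\end{abstract}

\section{Introduction: de Finetti's theorem}

Call a random vector $X_1^n=(X_1,\ldots,X_n)$ {\em exchangeable} if
reordering its coordinates does not change its law, and call an
infinite sequence exchangeable if all its initial segments are.
De Finetti~\cite{dF} showed that the infinite exchangeable binary
sequences are exactly the mixtures of independent and identically
distributed (i.i.d.) ones.

A finite exchangeable vector need not be such a mixture. However, when
$k$ is much smaller than $n$, the law $P_k$ of $X_1^k$ is close to
$$M_{k,\mu}:=\int Q^k\,d\mu(Q)$$
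for some mixing measure $\mu$. The sharp rates in total variation are
due to Diaconis and Freedman~\cite{DF}.

\subsection{Information-theoretic approaches}

Gavalakis and Kontoyiannis used information-theoretic arguments to
bound the relative entropy $D(P_k\|M_{k,\mu})$ for binary~\cite{GK21}
and then for finite~\cite{GK23} alphabets. Berta, Gavalakis and
Kontoyiannis~\cite[Theorem~2.1]{BGK} improved on both results. They
showed that, if $X_1^n$ is exchangeable with values in a standard
Borel space and $1\leq k\leq n-1$, then some $\mu$ satisfies
\begin{equation}
D(P_k\|M_{k,\mu})\leq\frac{1}{n-k+1}\sum_{i=1}^k I(X_1^{i-1};X_k^n).
\label{eq:main}
\end{equation}
Other bounds come from comparing sampling with and without
replacement~\cite{JGK,SAY,GJK}. For instance, the bound
$\log[n^k(n-k)!/n!]$ holds for exchangeable vectors on any measurable
space, and has a very short proof. These bounds do not
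imply~(\ref{eq:main}), whose right-hand side measures the dependence
actually present and vanishes for i.i.d.\ vectors.

The proof of~(\ref{eq:main}) in~\cite{BGK}, the simplest earlier one
we know of, adapts an argument of Brand\~ao and Harrow~\cite{BH}.
Versions of that argument appear as an exercise in~\cite{PW} and in
recent work on constrained quantum de Finetti theorems~\cite{KZ}.
After conditioning on some of the variables, it uses two lemmas. The
first expands the distance from conditional independence as a sum of
conditional mutual informations $I(X_1^{i-1};X_i|X_{k+1}^m)$. The
second permutes the variables in each of these terms, so that the
chain rule can collect them again, now along the index $m$.

\subsection{A shorter route}

The point of this note is that there is no need to expand and collect.
Here is the whole proof of~(\ref{eq:main}) for a finite alphabet.
Put $N=n-k+1$ and $h_j=H(X_1^j)$, with $h_0=0$. For $0\leq m<N$, let
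$R_m$ be the law of $X_1^m$ followed by $k$ conditionally i.i.d.\
draws from $P_{X_{m+1}|X_1^m}$. The law of these $k$ draws is a
mixture $M_{k,\mu_m}$. Discarding the first $m$ coordinates cannot
increase relative entropy, so
$$D(P_k\|M_{k,\mu_m})\leq D(P_{m+k}\|R_m)
=h_m+k(h_{m+1}-h_m)-h_{m+k}.$$
Summed over the $N$ values of $m$, the right-hand side telescopes to
$$\sum_{a=0}^{k-1}(h_a+h_N-h_{a+N})=\sum_{a=0}^{k-1}I(X_1^a;X_k^n),$$
so one of the $\mu_m$ satisfies~(\ref{eq:main}).

In Section~\ref{s:main} the same two lines are carried out on an
arbitrary measurable space, with $-D(P_j\|P_1^j)$ in place of $h_j$.
Conditional mutual information and its chain rule are not used, and
neither is the existence theorem for regular conditional
probabilities. The variables also never change order, which is why
exchangeability can be weakened in Section~\ref{s:cor}.

Several ingredients are borrowed. The measures $\mu_m$ and the idea of
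averaging over $m$ come from~\cite{BH,BGK}. The quantity
$D(P_{m+k}\|R_m)$ is the one estimated in~\cite{BGK}, and discarding
coordinates corresponds to the convexity step there. Conditioning on a
few variables to reduce dependence is also known as correlation
rounding~\cite{BRS,RT}. In that setting Raghavendra and Tan~\cite{RT}
telescope entropies to treat pairs of variables, and $k$-tuples of
discrete variables are treated in~\cite{YZ,MR,JKR}, with bounds in
terms of the alphabet size or the marginal entropies. The contribution
here is the observation that a direct evaluation in terms of one
numerical sequence gives exactly~(\ref{eq:main}), for every $k$ and on
every space.

\section{Finite de Finetti theorems}

\subsection{The general bound under exchangeability}
\label{s:main}

For a measurable space $(A,\clA)$, let $\clM_1(A)$ be the set of
probability measures on $A$, with the $\sigma$-algebra generated by
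the maps $Q\mapsto Q(F)$, $F\in\clA$. Logarithms are natural. As usual,
$D(P\|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$ and $D(P\|Q)=\infty$
otherwise, and $I(U;V)=D(P_{U,V}\|P_U\times P_V)$. We write
$X_i^j=(X_i,\ldots,X_j)$; an empty block is a constant.

Two textbook facts are needed, both valid on any measurable space.
The first is {\em data processing}: passing to marginals does not
increase relative entropy. This is the conditional Jensen inequality
for $t\log t$. The second is the general form of
$I(U;V)=H(U)+H(V)-H(U,V)$. For probability measures $\alpha,\beta$,
it states that, in $[0,\infty]$,\footnote{For completeness: if either
of the first two terms on the right is infinite, so is the left-hand
side, by data processing. Otherwise let $f=dP_U/d\alpha$ and
$g=dP_V/d\beta$. The law $P_{U,V}$ is carried by the set
$\{f(u)g(v)>0\}$, where $\alpha\times\beta$ and $P_U\times P_V$ are
equivalent. So either it has a density with respect to neither, and
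both sides are infinite, or its two log-densities differ by the
integrable function $\log f(u)+\log g(v)$.}
\begin{equation}
D(P_{U,V}\|\alpha\times\beta)=D(P_U\|\alpha)+D(P_V\|\beta)+I(U;V).
\label{eq:basic}
\end{equation}

\begin{theorem}[The Berta--Gavalakis--Kontoyiannis bound]
\label{thm:main}
Let $X_1^n$ be exchangeable, with coordinates in any measurable space
$(A,\clA)$, and let $1\leq k\leq n$. Then some probability measure
$\mu$ on $\clM_1(A)$, which may depend on $k$, satisfies:
$$D(P_k\|M_{k,\mu})\leq\frac{1}{n-k+1}\sum_{i=1}^kI(X_1^{i-1};X_k^n).$$
\end{theorem}

\noindent{\sc Proof. }
Assume that $k\geq2$ and $I(X_1^{k-1};X_k^n)<\infty$, as the claim is
trivial otherwise. Put $N=n-k+1$ and $d_j=D(P_j\|P_1^j)$, with
$d_0=d_1=0$. By~(\ref{eq:basic}) and exchangeability,
\begin{equation}
d_{a+b}=d_a+d_b+I(X_1^a;X_k^{k+b-1}),
\qquad 0\leq a\leq k-1,\quad 1\leq b\leq N.
\label{eq:split}
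\end{equation}
The last term is finite by data processing, and every $2\leq j\leq n$
is such a sum $a+b$ with $a\geq1$. By induction, all the $d_j$ are
finite. So $P_j$ has a density $p_j$ with respect to $P_1^j$
(with $p_0=1$), and $\log p_j(X_1^j)$ is integrable with mean $d_j$.

For $0\leq m<N$ and $y\in A^m$, let $Q_y$ have density
$p_{m+1}(y,\cdot)/p_m(y)$ with respect to $P_1$. By Fubini's theorem
this defines a probability kernel outside a $P_m$-null set, on which
we put $Q_y=P_1$. Let $\mu_m$ be the law of $Q_{X_1^m}$, and let
$R_m(dy,dx_1^k)=P_m(dy)\,Q_y^k(dx_1^k)$. The last $k$ coordinates have
law $P_k$ under $P_{m+k}$ and law $M_{k,\mu_m}$ under $R_m$. By data
processing, and since each $(X_1^m,X_{m+i})$ has law $P_{m+1}$,
\begin{align}
D(P_k\|M_{k,\mu_m})\leq D(P_{m+k}\|R_m)
&=\E\left[\log\frac{p_{m+k}(X_1^{m+k})}{p_m(X_1^m)}
-\sum_{i=1}^k\log\frac{p_{m+1}(X_1^m,X_{m+i})}{p_m(X_1^m)}\right]
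\nonumber\\
&=(d_{m+k}-d_m)-k(d_{m+1}-d_m).
\label{eq:step}
\end{align}
(Every logarithm here is integrable, which also ensures that
$P_{m+k}\ll R_m$.) The right-hand side is $\Phi_{m+1}-\Phi_m$, where
$\Phi_m=\sum_{a=0}^{k-1}(d_{a+m}-d_m)$. Summing over $m$ and
using~(\ref{eq:split}) with $b=N$,
$$\sum_{m=0}^{N-1}D(P_k\|M_{k,\mu_m})\leq\Phi_N-\Phi_0
=\sum_{a=0}^{k-1}(d_{a+N}-d_N-d_a)=\sum_{a=0}^{k-1}I(X_1^a;X_k^n).$$
Take $\mu$ to be the $\mu_m$ that gives the smallest of the $N$ terms
on the left.
\eop

\subsection{Explicit bounds and weaker symmetry}
\label{s:cor}

The proof of the main result is complete; the rest of the note records
some by-products. Call $X_1^n$ {\em stationary} if every block of $j$
consecutive coordinates has law $P_j$. Following~\cite{BPR}, call it
{\em conditionally identically distributed} (c.i.d.) if $(X_1^m,X_j)$
has law $P_{m+1}$ whenever $0\leq m<j\leq n$. Exchangeable vectors
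have both properties.

\begin{proposition}[A bound without permutations]
\label{prop:cid}
Let $X_1^n$ be stationary and c.i.d., with coordinates in any
measurable space, and let $1\leq k\leq n$. Then some $\mu$ satisfies:
$$D(P_k\|M_{k,\mu})\leq
\frac{1}{n-k+1}\sum_{a=0}^{k-1}I(X_{k-a}^{k-1};X_k^n).$$
\end{proposition}

\noindent{\sc Proof. }
Exchangeability entered the last proof in three places.
Identity~(\ref{eq:split}) follows from stationarity once $X_1^a$ is
replaced by the adjacent block $X_{k-a}^{k-1}$. For~(\ref{eq:step})
we needed $X_{m+1}^{m+k}$ to have law $P_k$, which is stationarity,
and $(X_1^m,X_{m+i})$ to have law $P_{m+1}$, which is the c.i.d.\
property. Nothing else changes.
\eop

On a discrete alphabet, $I(X_{k-a}^{k-1};X_k^n)\leq aH(X_1)$. This
gives the next bound, whose exchangeable case
is~\cite[Corollary~2.4]{BGK}.

\begin{corollary}[Discrete alphabets]
\label{cor:discrete}
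Let $X_1^n$ be stationary and c.i.d., with coordinates in a finite or
countable set, and let $2\leq k\leq n$. Then some $\mu$ satisfies:
$$D(P_k\|M_{k,\mu})\leq\frac{k(k-1)}{2(n-k+1)}H(X_1).$$
\end{corollary}

Letting $n\to\infty$ recovers a theorem of Kallenberg~\cite{Kal}.

\begin{corollary}[Kallenberg's criterion]
Let $X_1,X_2,\ldots$ take values in a measurable space. If $X_1^n$ is
stationary and c.i.d.\ for every $n$, then the sequence is
exchangeable.
\end{corollary}

\noindent{\sc Proof. }
Fix $k\geq2$ and measurable sets $F_1,\ldots,F_k$, and let $Y_j$
record which of them contain $X_j$. Each $Y_1^n$ is stationary and
c.i.d.\ on a fixed finite alphabet. By Corollary~\ref{cor:discrete}
and Pinsker's inequality, the law of $Y_1^k$ is a total variation
limit of i.i.d.\ mixtures, so $Y_1^k$ is exchangeable. Hence
$\Pr(X_{\pi(1)}\in F_1,\ldots,X_{\pi(k)}\in F_k)$ is the same for all
permutations $\pi$. Rectangles determine the law, so $X_1^k$ is
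exchangeable.
\eop

\subsection{Examples}

The first example shows that, for any fixed $2\leq k\leq n$, the
factor $1/(n-k+1)$ in Theorem~\ref{thm:main} cannot be replaced by a
smaller one valid for all alphabets.

\medskip
\noindent{\bf Example 1. }
Let $X_1^n$ be drawn uniformly without replacement from $c\geq n$
symbols. As $c\to\infty$,
$$d_j=-\sum_{l=0}^{j-1}\log\Big(1-\frac lc\Big)
=\frac{j(j-1)}{2c}+O(c^{-2}).$$
By~(\ref{eq:split}), $I(X_1^a;X_k^n)=aN/c+O(c^{-2})$, so the
right-hand side of~(\ref{eq:main}) is $k(k-1)/(2c)+O(c^{-2})$.
For the matching lower bound, which is due to~\cite{SAY}, let $B$ be
the set of strings of $k$ distinct symbols. By Maclaurin's inequality,
$Q^k(B)$ is largest when $Q$ is uniform, and it then equals
$e^{-d_k}$. Since $P_k(B)=1$, Jensen's inequality gives, for
every $\mu$,
$$D(P_k\|M_{k,\mu})\geq-\log M_{k,\mu}(B)\geq d_k
=\frac{k(k-1)}{2c}+O(c^{-2}).$$

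The second example shows that, for finite vectors, the hypothesis of
Proposition~\ref{prop:cid} is strictly weaker than exchangeability.

\medskip
\noindent{\bf Example 2. }
Let $X_1^4$ take the value $x_1^4\in\{-1,1\}^4$ with probability
$$\frac1{16}\Big(1+\frac{x_1x_2x_3+x_1x_2x_4+x_2x_3x_4}{3}\Big).$$
Every pair of coordinates is uniform, and the triples $(X_1,X_2,X_3)$,
$(X_1,X_2,X_4)$ and $(X_2,X_3,X_4)$ share the mass function
$(u,v,w)\mapsto(1+uvw/3)/8$. So $X_1^4$ is stationary and c.i.d.
It is not exchangeable, because $(X_1,X_3,X_4)$ is uniform.

\end{document}
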